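\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}
\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Short Proofs of the Correlation Gap Bounds\\ under Pairwise Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pairwise independent correlation gap measures how much of the largest
expected value of a set function is lost when random elements with given
marginals must be pairwise independent. For monotone submodular functions,
Ramachandra~\cite{R26} recently proved that the worst case gap is $4/3$ on four
elements and tends to $e/(e-1)$ as the number of elements grows. The first proof
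relies on computer generated certificates for $4{,}476$ simplices, and the second
on an asymptotic analysis of a dual linear program.

We give elementary proofs of both theorems that can be checked by hand. For the
first, the main observation is that the pairwise independent optimum is concave
in each marginal separately. It follows that only distributions supported on an
antichain need to be considered. On four elements these come in four kinds, and
each kind is handled by one explicit construction. The second theorem follows from
a variance computation and Jensen's inequality, which also give a rate of
convergence.
\end{abstract}

\noindent\textbf{Keywords:} correlation gap; pairwise independence; submodular
functions; antichains.

\section{Introduction}

Write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$, and let $N=[n]$. We abbreviate
$A\cup\{i\}$, $A\setminus\{i\}$ and $f(\{i\})$ to $A+i$, $A-i$ and $f(i)$, and put
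$f(i\mid A)=f(A+i)-f(A)$. Throughout, $f:2^N\to\mathbb{R}_+$ is monotone and
submodular, which means that $f(i\mid A)$ is nonnegative and nonincreasing in $A$.

A random set $S\subseteq N$ has \emph{marginals} $\mb{x}\in[0,1]^n$ if
$\Pr(i\in S)=x_i$ for all $i$. It is \emph{pairwise independent} if also
$\Pr(i,j\in S)=x_ix_j$ for all $i\ne j$. The concave closure and the pairwise
independent extension of $f$ are
\begin{align}
f^{+}(\mb{x})&=\max\{\E f(S): S\text{ has marginals }\mb{x}\},\label{eq:plus}\\
f^{++}(\mb{x})&=\max\{\E f(R): R\text{ has marginals }\mb{x}
\text{ and is pairwise independent}\}.\label{eq:plusplus}
\end{align}
Both are linear programs in the distribution of the random set. The multilinear
extension $F(\mb{x})$ is the expected value of $f$ under mutual independence, so
$F\le f^{++}\le f^+$. The classical correlation gap $f^+/F$ is at most $e/(e-1)$
\cite{CCPV,ADSY}, and so the same is true of the \emph{pairwise independent
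correlation gap} $f^+/f^{++}$.

Ramachandra and Natarajan lowered the latter bound to $4/3$ in several cases:
for $f(S)=\min\{|S|,1\}$ in~\cite{RN23}, and for every $f$ when $n=3$, or when the
marginals are suitably small or large, in~\cite{RN25}. They conjectured that $4/3$
is always an upper bound.

\section{Recent Developments and Our Contributions}

The conjecture was refuted in~\cite{RN26} by an instance on five elements with
gap at least $640/479$. Ramachandra~\cite{R26} then showed that the conjecture is
true for $n=4$, and that no constant below $e/(e-1)$ works for all $n$. We know of
no other proof of either result. This paper reproves both at full strength.

\begin{enumerate}
\item \emph{Four elements.} The proof in~\cite{R26} sorts the $3{,}008$ bases of
\eqref{eq:plus} into $183$ orbits, subdivides the corresponding simplices into
$4{,}476$ pieces, and certifies each piece by linear programming. We replace this
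with a reduction to antichains and four constructions. The proof uses no computer,
and it establishes the cases $n\le3$ along the way.

\item \emph{Many elements.} We keep the coverage instance of~\cite{R26} and bound
its value directly for finite $n$. No dual program is needed.
\end{enumerate}

Two features of our proof for $n=4$ come from~\cite{R26}, which credits
G.~Malmqvist with the initial idea of its approach. One is to compare primal
solutions of \eqref{eq:plus} and \eqref{eq:plusplus}. The other is to mix
distributions with quadratic Bernstein weights, which we do once, in
Lemma~\ref{lem:pairs}. Other borrowed ideas are credited where they are used.
Section~\ref{sec:four} treats $n=4$ and Section~\ref{sec:asymptotic} the
asymptotic bound. For completeness, Appendix~\ref{app} proves the three standard
inequalities that we need.

\section{The $4/3$ bound for $n=4$ random elements}\label{sec:four}

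\begin{theorem}[Worst case gap on four elements]\label{thm:four}
Let $n\le4$. Every nonnegative monotone submodular function $f$ on $N$ and every
$\mb{x}\in[0,1]^n$ satisfy
\[
f^+(\mb{x})\le\tfrac43\,f^{++}(\mb{x}).
\]
For $n=4$ the constant $4/3$ is attained.
\end{theorem}

Call a random set $S$ \emph{good} for $f$ if some pairwise independent $R$ with
the same marginals satisfies $\E f(R)\ge\frac34\E f(S)$. The inequality in
Theorem~\ref{thm:four} is then the following statement.
\begin{quote}
$(G_n)$\quad Every random subset of $[n]$ is good for every nonnegative monotone
submodular $f$.
\end{quote}
A random set that is good for $f-f(\emptyset)$ is good for $f$, so in proving
$(G_n)$ we assume that $f(\emptyset)=0$. The proof is by induction on $n$. We first
show that the support of $S$ may be taken to be an antichain, that is, a family in
which no set contains another. Table~\ref{tab:cases} lists the cases that remain.

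\begin{table}[htbp]
\centering
\caption{The four kinds of antichain for $n=4$, apart from $\{\emptyset\}$ and $\{N\}$}
\label{tab:cases}
\smallskip
\begin{tabular}{lll}
\toprule
The support contains & Construction of $R$ & Lemma\\
\midrule
two or more singletons & add one element to a set in a chain & \ref{lem:small}\\
a triple & use induction, then add independent elements & \ref{lem:large}\\
only pairs & mix induction with a random flip & \ref{lem:pairs}\\
one singleton, otherwise pairs & use Lemma~\ref{lem:small} on three of the elements & \ref{lem:single}\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Tightness]\label{rem:tight}
The following example is from~\cite{RN23}. Let $f(S)=\min\{|S|,1\}$ and
$x_1+x_2+x_3=x_4=\frac12$. A random singleton gives $f^+(\mb{x})=1$, while a
pairwise independent $R$ has
$\E f(R)\le\Pr(4\in R)+\sum_{i\le3}\Pr(i\in R,\,4\notin R)=\frac34$.
\end{remark}

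\subsection{Preliminaries and reduction to antichains}

We use two standard consequences of submodularity. The first~\cite{CCPV} is
\begin{equation}\label{eq:upper}
f^+(\mb{x})\le f(A)+\sum_{i\notin A}x_i\,f(i\mid A)\qquad\text{for all }A\subseteq N.
\end{equation}
The second~\cite{FMV} says that if a random set $Z\subseteq B$ contains each
element of $B$ with probability $a$, then
\begin{equation}\label{eq:sample}
\E f(A\cup Z)\ge a\,f(A\cup B)+(1-a)f(A)\qquad\text{for all }A\subseteq N.
\end{equation}

\begin{lemma}[Antichains suffice]\label{lem:antichain}
If every random set supported on an antichain is good for $f$, then every random
set is good for $f$.
\end{lemma}

\begin{proof}
When one marginal $x_i$ varies and the others are fixed, the constraints in
\eqref{eq:plusplus} depend affinely on $x_i$. Mixing optimal solutions therefore
shows that $f^{++}$ is concave in each coordinate separately. It is also
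continuous, since by linear programming duality it is a minimum of finitely many
polynomials.

For a distribution $\mb{u}$ on $2^N$ with marginals $\mb{x}(\mb{u})$, put
\[
\Phi(\mb{u})=f^{++}(\mb{x}(\mb{u}))-\tfrac34\,\E_{\mb{u}}f(S).
\]
We must show that $\min\Phi\ge0$. Among the minimizers of $\Phi$, which form a
nonempty compact set, choose $\mb{u}$ with $\E_{\mb{u}}|S|^2$ smallest. It suffices
to show that its support is an antichain. Suppose that the support contains
$A\subsetneq B$, and take $i\in B\setminus A$.

If $B=A+i$, then moving mass between $A$ and $B$ changes only the marginal $x_i$.
Along this segment $\Phi$ is concave and has an interior minimum, so it is
constant. Moving mass from $B$ to $A$ thus gives a minimizer with smaller
$\E|S|^2$, a contradiction.

If $|B|\ge|A|+2$, move a small mass from $A$ to $A+i$ and the same mass from $B$
to $B-i$. The marginals do not change, and $\E f(S)$ does not decrease, by
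submodularity. Again we obtain a minimizer with smaller $\E|S|^2$.
\end{proof}

\subsection{Three marginals with sum at most one}

The next distribution has the shape of the extremal distribution for the union
bound in~\cite{RN23}: when the most likely element is absent, at most one other
element is present. See~\cite{RN25} for a related bound for small marginals.

\begin{lemma}[Small marginals]\label{lem:small}
Let $n=4$, $x_1\ge x_2\ge x_3\ge x_4$ and $x_2+x_3+x_4\le1$. There is a pairwise
independent $R$ with marginals $\mb{x}$ such that
$\E f(R)\ge\frac34f^+(\mb{x})$ for every $f$, and
\begin{equation}\label{eq:masses}
\Pr(R=\emptyset)=(1-x_1)(1-x_2-x_3-x_4),\qquad \Pr(R\supseteq[3])=x_2x_3 .
\end{equation}
\end{lemma}

After relabelling, the lemma applies whenever some three marginals have sum at
most $1$. By adding a dummy element with marginal $0$, it also applies to three
elements when some two marginals have sum at most $1$.

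\begin{proof}
Let $K\in\{0,\dots,4\}$ be random with $\Pr(K\ge j)=x_j$ for $j\in[4]$, and let
$C_i=[\min\{K,i-1\}]$. With $\delta_A$ denoting the unit mass at $A$, define
\[
\mb{p}=\delta_\emptyset+\sum_{i=1}^4x_i\,\E\big[\delta_{C_i+i}-\delta_{C_i}\big].
\]
The total mass is $1$. Mass is subtracted only at $\emptyset,[1],[2],[3]$, and
what is left there is nonnegative by the hypotheses:
\begin{align*}
p_\emptyset&=(1-x_1)(1-x_2-x_3-x_4),&
p_{[1]}&=x_1(1-x_2)-(x_1-x_2)(x_3+x_4),\\
p_{[2]}&=x_2(x_1-x_3)-x_4(x_2-x_3),&
p_{[3]}&=x_3(x_2-x_4).
\end{align*}
Let $R$ have distribution $\mb{p}$. If $J$ has largest element $i$, only the $i$th
term of the sum contributes to $\Pr(R\supseteq J)$, so
$\Pr(R\supseteq J)=x_i\Pr(C_i\supseteq J-i)$. This equals $x_i$ for $J=\{i\}$,
$x_ix_j$ for $J=\{j,i\}$, and $x_3x_2$ for $J=[3]$. Hence $R$ is pairwise
independent with marginals $\mb{x}$, and \eqref{eq:masses} holds.

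Put $v=f^+(\mb{x})\le f(N)$ and $c_i=\min\{f([i]),v\}-\min\{f([i-1]),v\}$. Then
$\sum_ic_i=v$ and $0\le c_i\le f(i\mid[i-1])$. For each $k$, \eqref{eq:upper} gives
\[
\sum_{i>k}x_i\,f(i\mid[k])\ \ge\ \max\{v-f([k]),0\}\ =\ \sum_{i>k}c_i .
\]
Since $C_i=[i-1]$ for $i\le K$ and $C_i=[K]$ for $i>K$, we obtain
\[
\E f(R)=\E\sum_ix_i\,f(i\mid C_i)
\ge\E\Big[\sum_{i\le K}x_ic_i+\sum_{i>K}c_i\Big]
=\sum_i(x_i^2+1-x_i)\,c_i\ge\tfrac34v.\qedhere
\]
\end{proof}

\subsection{Antichains with a set of size $n-1$}

\begin{lemma}[A large set]\label{lem:large}
Assume $(G_{n-1})$. If the support of $S$ is an antichain containing $B=[n-1]$,
then $S$ is good.
\end{lemma}

\begin{proof}
Every other set in the support contains $n$. So $S=B$ with some probability $a$,
and $S=S'+n$ with probability $b=1-a$, where $S'\subseteq B$ is a random set with
some marginals $\mb{y}$. Apply $(G_{n-1})$ to $h(A)=f(A+n)-f(n)$. This gives a
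pairwise independent $T\subseteq B$ with marginals $\mb{y}$ and
$\E h(T)\ge\frac34\E h(S')$.

Form $R$ from $T$ by adding each element of $B$ with probability $a$ and the
element $n$ with probability $b$, independently of each other and of $T$. Then $R$
is pairwise independent. Its marginals are $a+by_i$ for $i\in B$ and $b$ for $n$,
the same as those of $S$. Condition on $T$ and on whether $n\in R$, apply
\eqref{eq:sample}, and then use $f(T)\ge h(T)$:
\begin{align*}
\E f(R)&\ge a\big(af(B)+b\,\E f(T)\big)+b\big(af(N)+b\,\E f(T+n)\big)\\
&\ge a^2f(B)+ab\,f(N)+b^2f(n)+b\,\E h(T).
\end{align*}
As $f(N)\ge\max\{f(B),f(n)\}$ and $ab\le\frac14$, the first three terms sum to at least
\[
af(B)+bf(n)-ab\min\{f(B),f(n)\}\ge\tfrac34\big(af(B)+bf(n)\big).
\]
Therefore $\E f(R)\ge\frac34\big(af(B)+bf(n)+b\,\E h(S')\big)=\frac34\E f(S)$.
\end{proof}

\subsection{Antichains of pairs}

\begin{lemma}[Only pairs]\label{lem:pairs}
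Assume $(G_3)$. If $n=4$ and $|S|=2$ always, then $S$ is good.
\end{lemma}

\begin{proof}
From the probability of each pair $A$, split off
$\min\{\Pr(S=A),\Pr(S=N\setminus A)\}$. This writes $S$ as a mixture of random
pairs $S_0$ and $S_1$, with weights $\lambda$ and $\mu=1-\lambda$, such that $S_0$
has all marginals $\frac12$ and no two pairs in the support of $S_1$ are disjoint.
(A part of weight zero is chosen arbitrarily with the stated property.) Let
$v_k=\E f(S_k)$, and let $\mb{y}$ be the marginals of $S_1$.

Pairs that intersect one another form a star or a triangle. So some element $i$
is always in $S_1$ or never in $S_1$. Applying $(G_3)$ on $N-i$, to $f(\cdot+i)$ or
to $f$ respectively, we get a pairwise independent $T\subseteq N$ with marginals
$\mb{y}$ and $\E f(T)\ge\frac34v_1$.

Let $\widetilde A$ be obtained from a set $A$ by flipping the membership of one
uniformly random element of $N$. Define the mixture
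\[
R=\begin{cases}
\widetilde{S}_0&\text{with probability }\lambda^2,\\
\widetilde{S}_1&\text{with probability }2\lambda\mu,\\
T&\text{with probability }\mu^2.
\end{cases}
\]
Let $\sigma_i(A)$ be $1$ if $i\in A$ and $-1$ otherwise, and let $m_i=2y_i-1$. A
flip changes the sign of $\sigma_i$ with probability $\frac14$, and that of
$\sigma_i\sigma_j$, for $i\ne j$, with probability $\frac12$. It therefore halves
$\E\sigma_i$ and makes $\E\sigma_i\sigma_j$ zero. Hence
\[
\E\sigma_i(R)=\lambda\mu m_i+\mu^2m_i=\mu m_i=\E\sigma_i(S),\qquad
\E[\sigma_i(R)\sigma_j(R)]=\mu^2m_im_j .
\]
So $R$ is pairwise independent and has the marginals of $S$.

For a pair $A=\{i,j\}$ with complement $\{k,l\}$, put
$w=\frac12\big(f(A+k)+f(A+l)\big)$. Then $w\ge f(A)$ by monotonicity, and
$w\ge v_0$ by \eqref{eq:upper} with all marginals $\frac12$. Thus
\[
\E f(\widetilde A)=\tfrac14\big(f(i)+f(j)\big)+\tfrac12w
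\ge\tfrac14f(A)+\tfrac12w\ge\tfrac38\big(f(A)+v_0\big).
\]
Averaging over $A=S_0$ and over $A=S_1$ gives
\[
\E f(R)\ge\tfrac34\big(\lambda^2v_0+\lambda\mu(v_0+v_1)+\mu^2v_1\big)
=\tfrac34(\lambda v_0+\mu v_1)=\tfrac34\E f(S).\qedhere
\]
\end{proof}

\subsection{Antichains with one singleton}

We first compare random subsets of three elements. The test functions in the next
lemma are among the well known extreme monotone submodular functions on three
elements (see~\cite{HRSV}), but we do not need that classification.

\begin{lemma}[Comparison with a random pair]\label{lem:compare}
Let $P,T\subseteq[3]$ be random sets with $|P|=2$, and let $\kappa\ge0$. Suppose
that for all $i\ne j$,
\[
\Pr(i\in T)\ge\kappa\Pr(i\in P),\qquad
\Pr(T\cap\{i,j\}\ne\emptyset)\ge\kappa,\qquad
\E\min\{|T|,2\}\ge2\kappa .
\]
Then $\E h(T)\ge\kappa\,\E h(P)$ for every monotone submodular $h$ on $[3]$ with
$h(\emptyset)=0$.
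\end{lemma}

\begin{proof}
The first hypothesis gives the conclusion for the additive function
$A\mapsto\sum_{i\in A}h(i\mid[3]-i)$. Subtracting this function from $h$ leaves a
monotone submodular function that is constant on the sets of size at least two.
Unless it vanishes, we may scale it, and so we assume that $h(A)=1$ for $|A|\ge2$.
Then $h(i)+h(j)\ge1$ for $i\ne j$. Say $h(1)$ is the smallest singleton value, and
put $\theta=\min\{h(1),\frac12\}$. Then $h(2),h(3)\ge1-\theta$, so
\[
h(A)\ge\theta\min\{|A|,2\}+(1-2\theta)\,\mathbf{1}\{A\cap\{2,3\}\ne\emptyset\}
\qquad\text{for all }A\subseteq[3].
\]
The other two hypotheses now give $\E h(T)\ge\kappa=\kappa\,\E h(P)$.
\end{proof}

\begin{lemma}[One singleton]\label{lem:single}
Let $n=4$. Suppose that $S=\{4\}$ with probability $a>0$, and that otherwise $S$
is a random pair $P\subseteq[3]$. Then $S$ is good.
\end{lemma}

\begin{proof}
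Put $b=1-a$ and order the elements so that $x_1\le x_2\le x_3$. We have $x_4=a$ and,
for distinct $i,j\in[3]$,
\begin{equation}\label{eq:marginals}
x_i=b\Pr(i\in P)\le b,\qquad x_1+x_2+x_3=2b,\qquad x_i+x_j\ge b .
\end{equation}
If $b\le\frac12$, Lemma~\ref{lem:small} shows that $S$ is good. Assume $b>\frac12$.
Since $x_1+x_4\le1$, we can draw $R\cap\{1,2,4\}$ from the distribution of
Lemma~\ref{lem:small}. Add the element $3$ independently with probability $x_3$.
Then $R$ is pairwise independent with marginals $\mb{x}$. We claim that for
distinct $i,j\in[3]$,
\begin{equation}\label{eq:claim}
\Pr(R\cap\{i,j,4\}=\emptyset)\le\tfrac14,\qquad \Pr(R=[3])\le\tfrac12(2b-1)^2 .
\end{equation}
Each part follows from the inequality of arithmetic and geometric means.
\begin{enumerate}[label=(\roman*)]
\item Let $z=\max\{x_2,a\}$. Since $x_1+x_2+a\ge1$, \eqref{eq:masses} shows that
$R$ misses $\{1,2,4\}$ with probability at most $(1-z)z\le\frac14$.

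\item For $i\in\{1,2\}$, $R$ misses $\{i,3,4\}$ with probability
$(1-x_i)(1-x_3)b$. The numbers $1-x_i$, $2(1-x_3)$ and $2b$ have sum at most $3$,
because $x_i+2x_3\ge2b$. So their product is at most $1$.

\item By \eqref{eq:masses}, $\Pr(R\supseteq\{1,2,4\})=x_1\min\{x_2,a\}$. Hence
\[
\Pr(R=[3])\le\Pr(1,2\in R,\ 4\notin R)=x_1\max\{x_2-a,0\}.
\]
If $x_2>a$, the numbers $x_1$ and $2(x_2-a)$ have sum at most $2b-2a=2(2b-1)$. So
their product is at most $(2b-1)^2$.
\end{enumerate}

We now apply Lemma~\ref{lem:compare} to $T=R\cap[3]$, conditioned on whether
$4\in R$. By pairwise independence, $T$ has marginals $x_i=b\Pr(i\in P)$ under
either condition. The first hypothesis therefore holds whenever $\kappa\le b$.

Given $4\notin R$, we may take $\kappa=1-\frac1{4b}\le b$. Indeed, by \eqref{eq:claim},
$T$ misses a given pair with conditional probability at most $\frac1{4b}$, and
\[
\E\big[\min\{|T|,2\}\mid4\notin R\big]=2b-\frac{\Pr(R=[3])}{b}
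\ge2b-\frac{(2b-1)^2}{2b}=2\kappa .
\]
Given $4\in R$, we may take $\kappa=\frac14$. Indeed, by \eqref{eq:marginals}, $T$
meets $\{i,j\}$ with conditional probability at least
$\max\{x_i,x_j\}\ge\frac b2>\frac14$, and $\min\{|T|,2\}\ge\frac23|T|$ has
conditional mean at least $\frac43b>\frac12$.

Use the function $f$ in the first case and $f(\cdot+4)-f(4)$ in the second. With
$\beta=\E f(P)\le\E f(P+4)$, this gives
\[
\E f(R)\ge\big(b-\tfrac14\big)\beta+a\Big(f(4)+\tfrac14\big(\beta-f(4)\big)\Big)
=\tfrac34\big(b\beta+af(4)\big)=\tfrac34\E f(S).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:four}}

\begin{proof}
The statement $(G_1)$ holds with $R=S$. Let $2\le n\le4$ and assume $(G_{n-1})$. By
Lemma~\ref{lem:antichain}, we may suppose that the support of $S$ is an antichain.
If it contains $\emptyset$ or $N$, then $S$ is constant and we take $R=S$. If it
contains a set of size $n-1$, Lemma~\ref{lem:large} applies after relabelling.
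This settles $n=2$. For $n=3$ the only case left is a random singleton, which is
covered by Lemma~\ref{lem:small}.

For $n=4$ we are left with antichains of singletons and pairs. If there is no
singleton, Lemma~\ref{lem:pairs} applies. If there is exactly one, the pairs avoid
it and Lemma~\ref{lem:single} applies. If there are at least two, say $\{1\}$ and
$\{2\}$, then no other set in the support contains $1$ or $2$. In that case
$|S\cap[3]|\le1$ always, so $x_1+x_2+x_3\le1$ and Lemma~\ref{lem:small} applies.
Tightness was shown in Remark~\ref{rem:tight}.
\end{proof}

\section{The worst case asymptotic gap}\label{sec:asymptotic}

\subsection*{The coverage instance}

The following instance is due to Ramachandra~\cite{R26}. Let $1\le m\le n$ and
$\ell=\lfloor n/m\rfloor$. Partition $N$ into blocks $A_1,\dots,A_m$, where the
first $m-1$ have size $\ell$ and the last takes the remaining elements. Let $g(S)$
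be the number of tuples in $A_1\times\dots\times A_m$ that have an entry in $S$.
This is a coverage function, so it is monotone and submodular. Let
$\mb{x}^{\mathrm{id}}=(1/m,\dots,1/m)$.

\begin{theorem}[The constant $e/(e-1)$ is asymptotically tight]\label{thm:asymptotic}
For every $n$, every nonnegative monotone submodular $f$ and every
$\mb{x}\in[0,1]^n$, we have $f^+(\mb{x})\le\frac{e}{e-1}f^{++}(\mb{x})$. For the
instance above,
\begin{equation}\label{eq:rate}
\frac{g^{++}(\mb{x}^{\mathrm{id}})}{g^{+}(\mb{x}^{\mathrm{id}})}
\le1-\frac1e+\frac1{2m}+\frac1{2\ell}.
\end{equation}
In particular, its gap tends to $e/(e-1)$ whenever $m\to\infty$ and $m=o(n)$.
\end{theorem}

\begin{corollary}[$t$-wise independence]\label{cor:twise}
For $t\ge2$, Theorem~\ref{thm:asymptotic} remains true when $f^{++}$ is replaced
by the maximum $f^{(t)}$ over $t$-wise independent random sets.
\end{corollary}

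\subsection*{Proof of Theorem~\ref{thm:asymptotic} and Corollary~\ref{cor:twise}}

\begin{proof}
We have $F\le f^{(t)}\le f^{++}$, and the classical bound \cite{CCPV,ADSY} states that
\begin{equation}\label{eq:classical}
F(\mb{x})\ge(1-1/e)\,f^+(\mb{x}).
\end{equation}
So both results follow once \eqref{eq:rate} is proved. Divide $g$ by the total
number of tuples, so that
\[
g(S)=1-\prod_{r=1}^m(1-U_r),\qquad U_r=\frac{|S\cap A_r|}{|A_r|}.
\]
A uniformly random block has marginals $\mb{x}^{\mathrm{id}}$ and value $1$. Hence
$g^+(\mb{x}^{\mathrm{id}})=1$.

Now let $S$ be pairwise independent with marginals $\mb{x}^{\mathrm{id}}$. Then
$\E U_r=1/m$ and $\operatorname{Var}U_r\le1/(m|A_r|)\le1/(m\ell)$. Therefore
\[
\E\sum_rU_r=1,\qquad \E\sum_rU_r^2\le\frac1m+\frac1\ell .
\]
For $u\in[0,1]$, both $1-u$ and $e^{-u}$ lie in $[0,1]$, and they differ by at most
$u^2/2$. Replacing the factors one at a time and then applying Jensen's inequality,
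we get
\[
\E\prod_r(1-U_r)\ \ge\ \E\,e^{-\sum_rU_r}-\frac12\,\E\sum_rU_r^2
\ \ge\ \frac1e-\frac1{2m}-\frac1{2\ell}.
\]
This is \eqref{eq:rate}.
\end{proof}

\section{Conclusion}

Both theorems of~\cite{R26} have short proofs. For $n=4$, the step that removes
the computation is the reduction to antichains. That reduction holds for every
$n$, and so it may help to determine the worst case gap for fixed $n\ge5$, which
to our knowledge is still open. Taking $m=\lfloor\sqrt n\rfloor$ in \eqref{eq:rate}
shows that this gap is within $O(n^{-1/2})$ of $e/(e-1)$.

\appendix
\section{Proofs of the standard inequalities}\label{app}

\begin{proof}[Proof of \eqref{eq:upper}]
Every $S$ satisfies $f(S)\le f(A\cup S)\le f(A)+\sum_{i\in S\setminus A}f(i\mid A)$.
Take expectations.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sample}]
For $i\in B$ let $d_i=f\big(i\mid A\cup(B\cap[i-1])\big)$, so that
$\sum_{i\in B}d_i=f(A\cup B)-f(A)$. Adding the elements of $Z$ in increasing order
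and using submodularity gives $f(A\cup Z)-f(A)\ge\sum_{i\in Z}d_i$. Take
expectations.
\end{proof}

\begin{proof}[Proof of \eqref{eq:classical}]
This is the differential inequality argument of~\cite{CCPV}. For $s\in[0,1]$ let
$Z_s$ have mutually independent elements with marginals $s\mb{x}$, and put
$\phi(s)=\E f(Z_s)=F(s\mb{x})$. By multilinearity, monotonicity and \eqref{eq:upper},
\[
\phi'(s)=\E\sum_ix_i\,f(i\mid Z_s-i)\ge\E\sum_{i\notin Z_s}x_i\,f(i\mid Z_s)
\ge f^+(\mb{x})-\phi(s).
\]
Thus $(e^s\phi(s))'\ge e^sf^+(\mb{x})$. Integrate over $[0,1]$ and use $\phi(0)\ge0$.
\end{proof}

\end{document}
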